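# Minimax rates for selecting and aggregating dependent estimators of causal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector of causal effects can often be estimated in many ways, of which only one, the benchmark, is known to be unbiased. Rothenhäusler (2020) selects among $G$ candidates using the estimates and their variances. For $d$ independent sub-Gaussian coordinates, the excess loss is at most of order $\sqrt u$, where $u=(\log G)/d$. For jointly Gaussian estimators, aggregation improves this to $u$.

We determine the minimax rate for procedures that see the estimates and their exact covariances. Coordinates are independent, but dependence within a coordinate is arbitrary. The errors obey given tail bounds, with the bound for the candidates (bias included) no larger than that for the benchmark. Under the original sub-Gaussian assumptions the rate is $u\log(1/u)$, so the Gaussian rate is unattainable. For tail indices $2<p\le q$ of the benchmark and the candidates, selection is rate-optimal among all these procedures if $1/p+1/q>1/2$, and suboptimal if $1/p+1/q<1/2$.

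If the estimates are averages of two i.i.d. half-sample estimates that are both observed, rate $u$ is attainable for sub-Gaussian candidates and a benchmark of bounded variance. Sample splitting can thus be polynomially better than knowing all covariances.

## 1 Introduction

Suppose that treatment effects in $d$ subgroups are estimated by an unbiased but noisy benchmark and by $G$ possibly biased candidates. The squared distance between a candidate and the benchmark, corrected for their covariance, estimates the risk of the candidate. Rothenhäusler (2020) minimizes a version of this criterion and proves, in his Theorem 5, that the excess loss per coordinate is $O(\sqrt{(\log G)/d})$ when the variances are known. We ask how far any method can improve this bound. Three features of the problem matter for the answer.

**Dependence.** The candidates and the benchmark are computed from the same observations. Covariances describe this dependence completely in the jointly Gaussian case, but not otherwise.

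**Heavy-tailed benchmarks.** Under limited overlap, an inverse probability weighted benchmark has polynomial tails, while trimmed competitors may be bounded. The rate should depend on both tails.

**Variances or sample splitting.** The criterion was proposed as an improvement on cross-validation, and its finite-sample bound is smallest when the variances are exact. It is not clear that exact variances are the most useful information.

### 1.1 Related work

Combining an unbiased estimator with a biased one goes back at least to Green and Strawderman (1991). See Rosenman et al. (2020) and Oberst et al. (2022) for causal applications. Blanchard et al. (2024) combine many mean vectors computed from independent samples.

For fixed candidates in Gaussian noise, aggregation has rate $(\log G)/d$, and selection rules are slower (Juditsky et al., 2008; Dai et al., 2012). Bellec (2018, Theorem 2.1) allows dependent candidates $A_gy+b_g$, where $y\sim\mathcal N(\theta,I)$ and $\|A_g\|_{\rm op}\le1$. He bounds the expected excess loss per coordinate by $60(\log G)/d$. After conditioning on regression residuals, this covers jointly Gaussian estimators that each have identity covariance. Peng (2026) treats convex and linear aggregation of affine estimators. These results use the affine form of the dependence.

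Closest to our lower bounds is Audibert (2009). In random design regression with a bounded dictionary and a response with $p$ moments, he shows that the exponent $p/(p+2)$ of Juditsky et al. (2008) is optimal. The same exponent appears below for bounded candidates. The difference is that our statistician knows the variance of every candidate and every covariance, and the construction must keep these from revealing the best candidate.

Our procedures use $Q$-aggregation (Rigollet, 2012; Dai et al., 2012), truncation as in Catoni (2012), and pairwise comparisons as in Lugosi and Mendelson (2020). The lower bounds use Assouad's block construction (Tsybakov, 2009). Sample splitting against an unbiased estimator is due to Brookhart and van der Laan (2006).

### 1.2 Our contribution

Write $u=(\log G)/d\le1/2$. We assume independent coordinates and tail bounds $Q_0$ for the benchmark and $Q_1\le Q_0$ for the total errors of the candidates. Procedures see the estimates and their exact covariances.

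We give explicit functionals $s(u)$ and $r(u)$ of $(Q_0,Q_1)$. Whenever they are at most one, they are the minimax excess risks of selection rules and of arbitrary estimators, up to universal constants (Theorems 1 and 2). Some cases are listed below.

| Tails of benchmark; candidates | Selection rules | All estimators |
|---|---|---|
| bounded; bounded | $\sqrt u$ | $u$ |
| sub-Gaussian; sub-Gaussian or bounded | $\sqrt u$ | $u\log(1/u)$ |
| indices $2<p\le q\le\infty$ with $\frac1p+\frac1q<\frac12$ | $\sqrt u$ | $u^{(1-2/q)/(1+2/p-2/q)}$ |
| indices $2<p\le q$ with $\frac1p+\frac1q>\frac12$ | $u^{1-1/p-1/q}$ | $u^{1-1/p-1/q}$ |

The second row shows exactly how far Rothenhäusler's bound can be improved under its own assumptions. Relative to the best realized loss, the logarithm persists even if every estimator is unbiased and exactly Gaussian and the joint error law is known (Theorem 3). For sub-Gaussian candidates, access to two i.i.d. half-sample estimates restores the rate $u$ (Theorem 4).

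#### 1.2.1 Outline

Section 2 describes the procedures. Section 3 states the results, and Section 4 evaluates the rates. All proofs are in the supplement.

## 2 Selection and aggregation with a benchmark

### 2.1 Setting and notation

We observe a benchmark $\hat\theta^{(0)}$ and candidates $\hat\theta^{(1)},\dots,\hat\theta^{(G)}$ for an unknown $\theta\in\mathbb R^d$. Throughout, $G\ge2$ and $u=(\log G)/d\le1/2$. The usual factor $\sqrt n$ is absorbed into all quantities.

Put $\langle x,y\rangle=d^{-1}\sum_jx_jy_j$ and $\|x\|^2=\langle x,x\rangle$. Define
$$
\zeta^{(g)}=\hat\theta^{(g)}-\theta,\qquad L(x)=\|x-\theta\|^2,\qquad L_g=L(\hat\theta^{(g)}),\qquad R(g)=\mathbb E L_g .
$$
We abbreviate $\xi=\zeta^{(0)}$. Minima over $g$ run over $1,\dots,G$ unless stated otherwise. A *selection rule* is an estimator that always returns one of the candidates.

Let $\sigma_j^{(g)}$ and $\tau_j^{(g)}$ be the standard deviations of $\zeta_j^{(g)}$ and $\zeta_j^{(g)}-\xi_j$. Given estimates of these, let $\iota$ be the largest absolute error of any $(\hat\sigma_j^{(g)})^2$ or $(\hat\tau_j^{(g)})^2$. We write $[x]_b$ for the projection of $x$ onto $[-b,b]$. The letters $c,C$ denote positive universal constants.

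### 2.2 The method

Fix levels $b_0\ge b_1>0$. We clip all estimates around the first candidate:
$$
\tilde\theta_j^{(0)}=\hat\theta_j^{(1)}+[\hat\theta_j^{(0)}-\hat\theta_j^{(1)}]_{2b_0},\qquad
\tilde\theta_j^{(g)}=\hat\theta_j^{(1)}+[\hat\theta_j^{(g)}-\hat\theta_j^{(1)}]_{2b_1}\quad(g\ge1).
$$
We then evaluate Rothenhäusler's criterion at the clipped values, keeping the original variances:
$$
\hat R(g)=\|\tilde\theta^{(g)}-\tilde\theta^{(0)}\|^2+\frac1d\sum_j\big\{(\hat\sigma_j^{(g)})^2-(\hat\tau_j^{(g)})^2\big\}.
$$
The selection rule returns the unclipped candidate $\hat\theta^{(\bar g)}$, where $\bar g$ minimizes $\hat R(g)+\operatorname{pen}(g)$ and
$$
\operatorname{pen}(g)=\frac3d\sum_j(\hat\theta_j^{(g)}-\hat\theta_j^{(1)})^2\,1\{|\hat\theta_j^{(g)}-\hat\theta_j^{(1)}|>2b_1\}.
$$

**Example 1 (What the covariances are needed for).** Let $e_1,e_2$ be vectors of independent random signs. Regard $e_1$ as noise and $e_2$ as an unknown parameter. The benchmark is $\theta+ae_1$. One candidate equals $\theta$, and the other equals $\theta+ae_1-ae_2$.

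The two candidates differ from the benchmark by $ae_1$ and $ae_2$, which look alike. Only the second moments of the noise show which candidate is exact. Our main lower bound adds components that equalize these moments without giving the answer away.

#### 2.2.1 Improving precision

For vectors $x_1,\dots,x_G$ and a probability vector $w$, put $x_w=\sum_gw_gx_g$. Given scores $\hat R(g)$, the $Q$-aggregate is $x_{\hat w}$, where
$$
\hat w\in\arg\min_w\ \sum_gw_g\hat R(g)-\frac12\sum_gw_g\|x_g-x_w\|^2. \tag{1}
$$
This is a convex quadratic program. We write $\hat\theta^{\rm agg}$ for the result with $x_g=\tilde\theta^{(g)}$.

## 3 Theory

### 3.1 Assumptions

Let $Q_0,Q_1:(0,1]\to[1,\infty)$ be continuous and nonincreasing, with $Q_1\le Q_0$ and $\int_0^1Q_0^2<\infty$.

**Assumption 1.**

1. The vectors $(\zeta_j^{(0)},\dots,\zeta_j^{(G)})$, $j=1,\dots,d$, are independent, and $\mathbb E\xi_j=0$.
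2. For all $j$, all $g\ge1$ and all $t\in(0,1]$,
$$
\mathbb P(|\xi_j|>Q_0(t))\le t,\qquad \mathbb P(|\zeta_j^{(g)}|>Q_1(t))\le t.
$$

The bound on $\zeta_j^{(g)}$ includes its bias. If $Q_1=Q_0$, the benchmark may be listed among the candidates.

To define the rates, put
$$
r_0=\int_0^uQ_0Q_1,\qquad I(t)=\int_u^tQ_0^2Q_1^2,\qquad t_u=\max\{t\in[u,1]:I(t)\le uQ_0(t)^4\},
$$
and
$$
s(u)=r_0+\sqrt{uI(1)},\qquad r(u)=r_0+\sqrt{uI(t_u)}. \tag{2}
$$
Both tend to zero with $u$, since $uI(1)\le r_0\int_0^1Q_0Q_1$. If $Q_1=Q_0$, then $r(u)$ lies between $\int_0^uQ_0^2$ and twice this integral. In that case the rate is the second moment carried by the most extreme fraction $u$ of the errors.

### 3.2 Finite-sample bound

**Theorem 1 (Upper bounds).** Let Assumption 1 hold, and take $b_0=Q_0(u)$ and $b_1=Q_1(u)$. Then
$$
\mathbb E\Big(L(\hat\theta^{\rm agg})-\min_gL_g\Big)_+\le Cr(u)+4\mathbb E\iota,\qquad
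\mathbb E\Big(L_{\bar g}-\min_gL_g\Big)\le Cs(u)+4\mathbb E\iota .
$$

Markov's inequality turns these into bounds that hold with any fixed probability. They also bound the excess over $\min_gR(g)$, because $\mathbb E\min_gL_g\le\min_gR(g)$.

### 3.3 Lower bounds

For covariance matrices $\Sigma=(\Sigma_1,\dots,\Sigma_d)$, let $\mathcal P(\Sigma)$ consist of all choices of $\theta\in\mathbb R^d$ and of an error law that satisfy Assumption 1 and have $\operatorname{Cov}(\zeta_j^{(0)},\dots,\zeta_j^{(G)})=\Sigma_j$. In this subsection, an estimator is a possibly randomized function of $\hat\theta^{(0)},\dots,\hat\theta^{(G)}$. It may depend on $\Sigma$, $Q_0$ and $Q_1$.

**Theorem 2 (Matching lower bounds).** Fix $Q_0,Q_1,d,G$ as above.

1. There is a $\Sigma$ such that every estimator $\hat\theta$ satisfies
$$
\sup_{\mathcal P(\Sigma)}\Big\{\mathbb EL(\hat\theta)-\min_gR(g)\Big\}\ge c\min\{1,r(u)\}
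$$
and
$$
\sup_{\mathcal P(\Sigma)}\mathbb P\Big(L(\hat\theta)-\min_gL_g\ge c\min\{1,r(u)\}\Big)\ge\frac1{100}.
$$
2. There is a $\Sigma$ such that every selection rule satisfies both inequalities with $s(u)$ in place of $r(u)$.

The rates are therefore the same for the best risk and for the best realized loss. In the construction, the part of the covariance that identifies the better candidate is cancelled by a small change in the error law. The data are too few to detect that change.

The next example has neither unknown biases nor an unknown error law.

**Theorem 3 (Gaussian marginals do not suffice).** There is a universal $u_0>0$ such that, for $u\le u_0$, there is an error law with independent coordinates under which $\hat\theta^{(g)}\sim\mathcal N(\theta,I_d)$ for every $g=0,\dots,G$, and
$$
\sup_{\theta\in\mathbb R^d}\mathbb E\Big[L(\hat\theta)-\min_gL_g\Big]\ge c\,u\log(1/u)
$$
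for every estimator $\hat\theta$, even one that knows this law.

If these estimators were jointly Gaussian with the same covariances, Bellec's theorem would give the upper bound $60u$.

### 3.4 Comparison to sample splitting

Suppose now that $\hat\theta^{(g)}=(\hat\theta_1^{(g)}+\hat\theta_2^{(g)})/2$ for $g=0,\dots,G$, where the two half-sample arrays $(\hat\theta_k^{(g)})_{g}$, $k=1,2$, are i.i.d. and have independent coordinates. Write $\zeta_k^{(g)}=\hat\theta_k^{(g)}-\theta$ and $\xi_k=\zeta_k^{(0)}$.

**Theorem 4 (Half samples versus exact covariances).**

1. Suppose that $\mathbb E\xi_{kj}=0$, $\mathbb E\xi_{kj}^2\le K$, and $\mathbb E\exp\{(\zeta_{kj}^{(g)})^2/K\}\le2$ for all $k,j$ and $g\ge1$. There is an estimator that uses only $K$ and the half-sample estimates and satisfies
$$
\mathbb E\Big(L(\hat\theta)-\min_gL_g\Big)_+\le CKu.
$$
2. For estimators that see only the full-sample estimates and their exact covariances, the bounds of Theorem 2 hold over the class in which each half-sample array satisfies Assumption 1.

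Take bounded candidates and a benchmark with tail index $p>2$. Exact covariances then leave an excess risk of order at least $u^{p/(p+2)}$, while sample splitting achieves $u$.

Rothenhäusler's Theorem 3 shows that his criterion has asymptotic variance no larger than that of cross-validation. There is no contradiction: that result fixes $d$ and $G$ and passes to the Gaussian limit, in which covariances determine the error law.

## 4 Applications

### 4.1 Sub-Gaussian errors

Rothenhäusler's Theorem 5 assumes biases bounded by $c_0$ and independent sub-Gaussian noise. We read independence as independence across coordinates. This is what its proof uses, and the candidates in its applications are convex combinations that contain the benchmark.

**Corollary 1.** Fix $c_0,\eta>0$ and let $u\le1/4$. Consider all models with independent coordinates, an unbiased benchmark, candidate biases of size at most $c_0$, and centered errors that are sub-Gaussian with parameter $\eta$. For procedures that see the estimates and their exact covariances, the minimax value of
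$$
\mathbb E\Big[L(\hat\theta)-\min_{0\le g\le G}L_g\Big]
$$
is of order
$$
\frac{\log G}{d}\,\log\frac d{\log G},
$$
with constants depending only on $c_0$ and $\eta$.

### 4.2 Polynomial tails and limited overlap

**Corollary 2.** Let $Q_0(t)=t^{-1/p}$ and $Q_1(t)=t^{-1/q}$, where $2<p\le q\le\infty$. The following hold with constants depending on $p$ and $q$.

1. If $1/p+1/q<1/2$, then $s(u)\asymp\sqrt u$ and $r(u)\asymp u^{(1-2/q)/(1+2/p-2/q)}$.
2. If $1/p+1/q>1/2$, then $s(u)\asymp r(u)\asymp u^{1-1/p-1/q}$.

For equal tails the transition is at four moments. Below it, no estimator improves on the rate of selection.

As an illustration, take bounded outcomes, subgroups of a fixed size, and a known propensity score $e(X)$. Suppose that $\mathbb P(\min\{e(X),1-e(X)\}\le x)=O(x^\nu)$ with $\nu>1$, uniformly over subgroups. The inverse probability weighted benchmark then obeys a tail bound of index $p=1+\nu$. Candidates with uniformly bounded weights have $q=\infty$.

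With exact variances, Theorem 1 gives excess loss $O(u^{(1+\nu)/(3+\nu)})$. The matching lower bound concerns the whole class defined by these tails. We do not claim it for each particular causal model.

## 5 Conclusion

For independent coordinates and tail bounds $Q_1\le Q_0$, the functionals in (2) describe what can be achieved from point estimates and exact covariances. Under sub-Gaussian tails, the square-root bound for targeted selection improves to $u\log(1/u)$ and no further. Under sufficiently heavy tails, a selection rule already has the best rate.

We have not treated candidates whose tail bound exceeds that of the benchmark. It also remains to determine how fast the advantage of sample splitting disappears as the subgroups grow.

## A Supplementary material

The auxiliary lemmas are collected in Section A.6.

### A.1 Proof of Theorem 1

We use the Hardy–Littlewood inequality: the expectation of a product of nonnegative variables is at most the integral of the product of their decreasing rearrangements. For an event $E$ with $\mathbb P(E)\le ku$, where $k\ge1$, and for $g\ge1$, $g'\ge0$, it gives
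$$
\mathbb E|\zeta_j^{(g)}\zeta_j^{(g')}|1_E\le kr_0. \tag{3}
$$
By monotonicity we also have $ub_0b_1\le r_0$. Tildes denote quantities computed from the clipped estimates.

**Step 1: the cost of clipping.** Let $F_j=\{|\xi_j|\le b_0,\ |\zeta_j^{(1)}|\le b_1\}$, so that $\mathbb P(F_j^c)\le2u$. Put
$$
\Omega_j=\{b_0b_1+(\zeta_j^{(1)})^2\}1_{F_j^c},\qquad \Omega=\frac1d\sum_j\Omega_j .
$$
Then $\mathbb E\Omega\le4r_0$.

On $F_j$ the benchmark is not clipped, and the clipping interval of the candidates contains $\theta_j$. Hence $|\tilde\zeta_j^{(g)}|\le\min\{|\zeta_j^{(g)}|,3b_1\}$ on $F_j$. Off $F_j$ we have $(\tilde\zeta_j^{(g)})^2\le(2b_1+|\zeta_j^{(1)}|)^2\le8\Omega_j$.

If candidate $g$ is clipped at $j$, then $(\zeta_j^{(g)})^2\le3(\zeta_j^{(g)}-\zeta_j^{(1)})^2+2\Omega_j$. To see this, treat $|\zeta_j^{(1)}|\le b_1$ and its complement separately. Clipping has probability at most $2u$. Therefore
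$$
\tilde L_g\le L_g+8\Omega,\qquad L_g\le\tilde L_g+\operatorname{pen}(g)+2\Omega,\qquad \mathbb E\operatorname{pen}(g)\le24r_0. \tag{4}
$$

**Step 2: the error of the criterion.** Fix $g,h\ge1$ and write $\Delta=\hat\theta^{(g)}-\hat\theta^{(h)}$. The clipped difference $\tilde\Delta_j$ lies between $0$ and $\Delta_j$, and $|\tilde\Delta_j|\le4b_1$. Since $(\sigma_j^{(g)})^2-(\tau_j^{(g)})^2=2\mathbb E\xi_j\zeta_j^{(g)}-\mathbb E\xi_j^2$,
$$
E_{gh}:=(\tilde L_g-\tilde L_h)-(\hat R(g)-\hat R(h))\le\frac2d\sum_j(\tilde\xi_j\tilde\Delta_j-\mathbb E\xi_j\Delta_j)+4\iota .
$$

Let $Z_j=\xi_j\tilde\Delta_j1_{F_j}$. Off $F_j$ we have $|\tilde\xi_j\tilde\Delta_j|\le4b_1(2b_0+|\zeta_j^{(1)}|)\le10\Omega_j$. Moreover $|Z_j-\xi_j\Delta_j|\le|\xi_j\Delta_j|$, and the left side vanishes outside an event of probability at most $4u$. So $|\mathbb EZ_j-\mathbb E\xi_j\Delta_j|\le8r_0$ by (3). It follows that
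$$
E_{gh}\le\frac2d\sum_j(Z_j-\mathbb EZ_j)+20\Omega+16r_0+4\iota. \tag{5}
$$

For $t\in[u,1]$ and any event $E$ with $\mathbb P(E)\le t$, rearrangement gives
$$
\mathbb EZ_j^21_E\le4\int_0^t\min\{b_0,Q_0\}^2\min\{4b_1,Q_1\}^2\le\frac{64}{u}\Big(r_0+\sqrt{uI(t)}\Big)^2. \tag{6}
$$

**Step 3: aggregation.** Write $r=r(u)$ and $M=r/u$. Then $M\ge b_0b_1$, so $|Z_j|\le4M$ and $\tilde\Delta_j^2\le16M$. We claim that
$$
\mathbb EZ_j^2\le M\,\mathbb E\tilde\Delta_j^2+64Mr .
$$
If $t_u=1$, this follows from (6). If $t_u<1$, continuity gives $I(t_u)=uQ_0(t_u)^4$, and hence $Q_0(t_u)^2\le M$. Apply (6) to $E=\{|\xi_j|>Q_0(t_u)\}$, and use $Z_j^2\le M\tilde\Delta_j^2$ off $E$.

Set $V_j=2(Z_j-\mathbb EZ_j)-\tilde\Delta_j^2/2$. Then $|V_j|\le24M$ and
$$
\mathbb EV_j^2\le8\mathbb EZ_j^2+\tfrac12\mathbb E\tilde\Delta_j^4\le16M\,\mathbb E\tilde\Delta_j^2+512Mr .
$$
Thus $\mathbb EV_j+\mathbb EV_j^2/(32M)\le16r$. Lemma 2 and (5) yield
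$$
\mathbb E\max_{g,h}\Big(E_{gh}-\tfrac12\|\tilde\theta^{(g)}-\tilde\theta^{(h)}\|^2\Big)_+\le Cr+4\mathbb E\iota .
$$
Lemma 1 and the first inequality in (4) prove the bound for $\hat\theta^{\rm agg}$.

**Step 4: selection.** Now write $s=s(u)$ and $M=s/u$. By (6), $\mathbb EZ_j^2\le64Ms$. Lemma 2 and (5) give $\mathbb E\max_{g,h}E_{gh}\le Cs+4\mathbb E\iota$.

Let the deterministic index $g_0$ minimize $\sum_j\mathbb E(\tilde\zeta_j^{(g)})^21_{F_j}$. By (4) and the definition of $\bar g$,
$$
L_{\bar g}\le\tilde L_{g_0}+\operatorname{pen}(g_0)+\max_{g,h}E_{gh}+2\Omega .
$$

It remains to compare $\tilde L_{g_0}$ with $\min_g\tilde L_g$. Put $Z_j'=\{(\tilde\zeta_j^{(g_0)})^2-(\tilde\zeta_j^{(g)})^2\}1_{F_j}$. The choice of $g_0$ gives
$$
\tilde L_{g_0}-\tilde L_g\le\frac1d\sum_j(Z_j'-\mathbb EZ_j')+8\Omega .
$$
Here $|Z_j'|\le9M$ and $\mathbb E(Z_j')^2\le2\int_0^1\min\{3b_1,Q_1\}^4\le162Ms$. Lemma 2 gives $\mathbb E(\tilde L_{g_0}-\min_g\tilde L_g)\le Cs$. Together with (4), this proves the bound for $\bar g$. ∎

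### A.2 Proof of Theorem 2

**Step 1: choice of a perturbation.** We first find an interval $J\subset(0,1]$ and a function $\alpha:(0,1]\to[0,1]$ that vanishes off $J$ and has $\int\alpha^2\le u$. With $\rho=\int\alpha Q_0Q_1$, we require
$$
\text{part 1:}\quad \rho\ge\tfrac12r(u),\ \ \int_JQ_1^2\le\rho;\qquad\quad
\text{part 2:}\quad \rho\ge\tfrac12s(u),\ \ u\int_JQ_1^2\le\rho. \tag{7}
$$

Take $t=t_u$ in part 1 and $t=1$ in part 2. If $\sqrt{uI(t)}\le r_0$, take $J=(0,u]$ and $\alpha=1_J$. Then $\rho=r_0$, and (7) holds because $Q_1\le Q_0$.

Otherwise take $J=[u,t]$ and $\alpha=uQ_0Q_11_J/\sqrt{uI(t)}$. Since $uQ_0Q_1\le r_0$ on $J$, we have $\alpha\le1$. Also $\int\alpha^2=u$ and $\rho=\sqrt{uI(t)}$. In part 1, $\int_JQ_1^2\le I(t)/Q_0(t)^2\le\rho$ by the definition of $t_u$. In part 2, $u\int_JQ_1^2\le u\sqrt{I(1)}\le\rho$.

For a universal $\gamma_0\le1/100$ to be chosen below, set
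$$
\gamma=\frac{\gamma_0}{\max\{1,\rho\}},\qquad a^2=\frac{\gamma\rho}8=\frac{\gamma_0\min\{1,\rho\}}8,\qquad \beta=\frac1{10},\qquad \nu=\frac{a^2}{4\beta^2}.
$$

**Step 2: the construction.** Let $k=\lfloor\log_2G\rfloor$, so that $ud/2\le k\le2ud\le d$. Partition the coordinates into blocks $B_1,\dots,B_k$ of size at most $4/u$. Each block has an unknown sign $\omega_i$.

Consider a coordinate in a block with sign $\omega$, and drop the index $j$. Draw independent uniform signs $e_1,\dots,e_6$. Independently, draw $U$ uniformly on $(0,1)$ and signs $S,S'$ with
$$
\mathbb P(S=x,S'=y\mid U)=\tfrac14\{1+\omega xy\,\alpha(U)/8\}.
$$
Define
$$
A^\omega=ae_1,\qquad A^{-\omega}=ae_2,\qquad D^\omega=e_3-e_4,\qquad D^{-\omega}=e_5-e_6,
$$
$$
V=\beta(e_3+e_4),\qquad W=\beta\nu(D^+-D^-)+\gamma S'Q_1(U)1_J(U),\qquad Z=\theta+V+A^\omega .
$$
The benchmark and two basic candidates are
$$
Y=Z+\beta(D^++D^-)+\tfrac12SQ_0(U),\qquad X^\pm=Z-A^\pm\pm W. \tag{8}
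$$
For each $o\in\{\pm1\}^k$, the candidate $X^o$ uses $X^{o_i}$ on block $B_i$. Repeat candidates to reach $G$.

We regard $\theta$, the block signs, and all $e_2,e_4$ as parameters. The remaining variables are noise, drawn independently across coordinates.

**Step 3: membership in one class $\mathcal P(\Sigma)$.** The benchmark error is
$$
Y-\theta=ae_1+\beta(2e_3+e_5-e_6)+\tfrac12SQ_0(U).
$$
It contains neither $e_2$ nor $e_4$, so it is centered. The centered errors of $X^\omega$ and $X^{-\omega}$ are, respectively,
$$
\beta(1+\nu)e_3-\beta\nu(e_5-e_6)+\omega\gamma S'Q_1(U)1_J(U)
$$
and
$$
ae_1+\beta(1-\nu)e_3+\beta\nu(e_5-e_6)-\omega\gamma S'Q_1(U)1_J(U).
$$
Their variances differ by $4\beta^2\nu-a^2=0$. Their covariances with $Y$ are $2\beta^2+\gamma\rho/16$ and $2\beta^2+a^2-\gamma\rho/16$, which are equal. Their covariance with each other and the variance of $Y$ do not depend on $\omega$. Hence the covariance matrix of $(Y,X^+,X^-)$ is the same for all parameter values.

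Since $a,\nu\le0.04$, we have $|Y-\theta|\le\frac12+\frac12Q_0(U)\le Q_0(U)$. Likewise
$$
|X^\pm-\theta|\le2a+2\beta+4\beta\nu+\gamma Q_1(U)\le Q_1(U).
$$
So Assumption 1 holds.

**Step 4: the prior.** Give the block signs and $e_2,e_4$ their uniform distributions. Let $\theta$ be independent of them and uniform on $[-T,T]^d$. Let $H=\{\max_j|Z_j|\le T-1\}$.

Because $|Z_j-\theta_j|\le1$, the event $H$ has probability $(1-1/T)^d$ whatever the values of the signs and the $U_j$. Given $H$, the vector $Z$ is uniform and independent of these variables. We work conditionally on $H$ until the end of Step 5.

Let $\mathcal F$ be generated by all $Z,A^\pm,D^\pm,U,S,S'$ and the randomization of the estimator. By (8), the estimator is $\mathcal F$-measurable. We record two facts.

First, the vector $V$ is symmetric given $\mathcal F$ and the block signs. Indeed, the map $(e_3,e_4)\mapsto(-e_4,-e_3)$ preserves $D^\pm$ and reverses $V$.

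Second, any $\mathcal F$-measurable guess $\hat\omega_i$ satisfies
$$
\mathbb P(\hat\omega_i\ne\omega_i\mid A^+,A^-)\ge1/4. \tag{9}
$$
To see this, note that $(Z,A^\pm,D^\pm)$ is independent of the block signs and the triples $(U,S,S')$. Only the triples in $B_i$ carry information about $\omega_i$. For one triple, the Hellinger affinity between the two signs is $\int(1-\alpha^2/64)^{1/2}\ge1-u/64$. For $N\le8/u$ triples, the squared total variation distance is at most $1-(1-u/64)^{2N}\le1/4$. This proves (9).

For such guesses put
$$
\Gamma=\frac1d\sum_i1\{\hat\omega_i\ne\omega_i\}\sum_{j\in B_i}(A_j^+-A_j^-)^2 .
$$
We have $\Gamma\le4a^2$ and $\mathbb E(A_j^+-A_j^-)^2\ge a^2$. So (9) gives
$$
\mathbb E\Gamma\ge a^2/4,\qquad \mathbb P(\Gamma\ge a^2/8)\ge1/32. \tag{10}
$$

**Step 5: the excess loss.** From now on $\omega$ denotes the vector of block signs. Let $\mu=Z-A^\omega$. Then $\theta=\mu-V$ and $|X_j^\omega-\mu_j|=|W_j|$, so
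$$
L(\hat\theta)-L(X^\omega)=\|\hat\theta-\mu\|^2-\|W\|^2+2\langle V,\hat\theta-X^\omega\rangle. \tag{11}
$$
The last term is symmetric given $\mathcal F$ and $\omega$. Also
$$
\mathbb EW_j^2=4\beta^2\nu^2+\gamma^2\int_JQ_1^2,\qquad 4\beta^2\nu^2=25a^4\le4\gamma_0a^2,\qquad \gamma^2\rho\le8\gamma_0a^2 .
$$

*Part 1.* Let $\hat\omega_i$ indicate which of $Z-A^+$ and $Z-A^-$ is closer to $\hat\theta$ on $B_i$. The triangle inequality gives $\|\hat\theta-\mu\|^2\ge\Gamma/4$. Put $\Lambda=\|W\|^2$. By (7), $\mathbb E\Lambda\le12\gamma_0a^2$.

*Part 2.* Here $\hat\theta=X^{\hat\omega}$. On a block with the wrong sign,
$$
(\hat\theta_j-\mu_j)^2-W_j^2=(A_j^+-A_j^-)^2-2W_j(A_j^+-A_j^-).
$$
On the other blocks the left side is zero. Put
$$
\Lambda=\frac2d\sum_i\Big|\sum_{j\in B_i}W_j(A_j^+-A_j^-)\Big| .
$$
The differences $A_j^+-A_j^-$ are centered, independent, and independent of $W$. By Cauchy–Schwarz and (7),
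$$
\mathbb E\Lambda\le2\big\{2a^2(k/d)\,\mathbb EW_1^2\big\}^{1/2}\le14\sqrt{\gamma_0}\,a^2 .
$$

In both parts, the first two terms on the right of (11) sum to at least $\Gamma/4-\Lambda$. Choose $\gamma_0$ so that $\mathbb E\Lambda\le10^{-4}a^2$. By (10), the left side of (11) has expectation at least $a^2/32$, which is trivial if $\mathbb EL(\hat\theta)=\infty$. It is at least $a^2/64$ with probability at least
$$
\tfrac12\big(\tfrac1{32}-64\cdot10^{-4}\big)>\tfrac1{100}.
$$

Finally let $T\to\infty$. The event $H^c$ contributes at least $-\mathbb P(H^c)\,\mathbb EL(X^\omega)$ to the expectation, and this tends to zero. For each parameter value, $X^\omega$ is a fixed candidate. Since a supremum is at least a prior average, both bounds follow. ∎

### A.3 Proof of Theorem 3

Use the blocks of Section A.2. As there, form the candidates by choosing between two basic candidates $X^+$ and $X^-$ on each block.

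Let $p=u/8$, and let $\phi$ be the standard normal density. For small $u_0$, define $b>0$ by $\phi(2b+1)=p$. Then $b^2\ge c\log(1/u)$.

Mark each coordinate independently with probability $p$. At a marked coordinate, let $z$ be the sum of a uniform element of $\{-b,b\}$ and an independent uniform variable on $[-1,1]$. Let $(\pi^0,\pi^+,\pi^-)$ be an independent uniform permutation of $(-1,0,1)$. The errors of the benchmark, $X^+$ and $X^-$ are $z+b\pi^0$, $z+b\pi^+$ and $z+b\pi^-$.

Each of these errors has the same symmetric density $f\le1/2$, supported on $[-2b-1,2b+1]$. Thus $pf\le\phi$. At an unmarked coordinate, let all three errors equal one variable $z$ with density $(\phi-pf)/(1-p)$. Every estimator then has law $\mathcal N(\theta,I_d)$.

Reveal the marks and the permutations. The remaining data are $\theta+z$, and $z$ is conditionally symmetric. Let $\theta$ be uniform on $[-T,T]^d$, and consider the event
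$$
\max_j|z_j|\le K,\qquad \max_j|\theta_j+z_j|\le T-K .
$$
Given this event, $\theta+z$ is independent of $z$, the marks and the permutations, and $z$ is still conditionally symmetric. The Bayes risk is therefore at least $(1-K/T)^d\,\mathbb E[\|z\|^2\,1\{\max_j|z_j|\le K\}]$. Letting $T\to\infty$ and then $K\to\infty$ gives
$$
\sup_\theta\mathbb EL(\hat\theta)\ge\mathbb E\|z\|^2 .
$$

On the other hand, $\min_gL_g=\|z\|^2+d^{-1}\sum_i\min\{N_i^+,N_i^-\}$, where
$$
N_i^\pm=\sum_{j\in B_i\text{ marked}}\{2bz_j\pi_j^\pm+b^2(\pi_j^\pm)^2\}.
$$
We have $\mathbb EN_i^\pm=\frac23b^2p|B_i|$. Since $p|B_i|\le1/2$, block $i$ contains a mark with probability at least $\frac34p|B_i|$. Given that it does, average over the sign of the first marked $z_j$. This shows that the conditional mean of $|N_i^+-N_i^-|$ is at least
$$
2b\,\mathbb E|z_j|\;\mathbb E|\pi_j^+-\pi_j^-|\ge\tfrac83b^2 .
$$
Using $\min\{x,y\}=(x+y-|x-y|)/2$, we get $\mathbb E\min\{N_i^+,N_i^-\}\le-b^2p|B_i|/3$. Hence $\mathbb E\min_gL_g\le\mathbb E\|z\|^2-pb^2/3$ for every $\theta$. ∎

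### A.4 Proof of Theorem 4

**Part 1.** Rescale so that $K=1$. For a pair $g,h\ge1$ put $\Delta_k=\hat\theta_k^{(g)}-\hat\theta_k^{(h)}$, $\Delta=(\Delta_1+\Delta_2)/2$ and $k'=3-k$. For a constant $M$ chosen below, define the statistic
$$
T_{gh}=\langle\Delta,\hat\theta^{(g)}+\hat\theta^{(h)}\rangle-\sum_{k=1}^2\langle\Delta_k,\hat\theta_{k'}^{(1)}\rangle+\frac1d\sum_{k=1}^2\sum_j\big[\Delta_{kj}(\hat\theta_{k'j}^{(1)}-\hat\theta_{k'j}^{(0)})\big]_M .
$$
It satisfies $T_{gh}=-T_{hg}$. Since $L_g-L_h=\langle\Delta,\hat\theta^{(g)}+\hat\theta^{(h)}\rangle-\sum_k\langle\Delta_k,\theta\rangle$, we have
$$
T_{gh}-(L_g-L_h)=\frac1d\sum_{k,j}N_{kj},\qquad N_{kj}=\big[\Delta_{kj}(\zeta_{k'j}^{(1)}-\xi_{k'j})\big]_M-\Delta_{kj}\zeta_{k'j}^{(1)} .
$$

Condition on $\Delta_{kj}=x$. Write $\zeta=\zeta_{k'j}^{(1)}$ and $\xi=\xi_{k'j}$, which are independent of $\Delta_{kj}$, and let $m=\mathbb E\zeta$. Then $\mathbb E(\zeta-\xi)=m$ and $\mathbb E(\zeta-\xi)^2\le4$. Clipping therefore changes the mean of $x(\zeta-\xi)$ by at most $4x^2/M$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
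$$
\mathbb E\exp\{[x(\zeta-\xi)]_M/M\}\le\exp\{xm/M+8x^2/M^2\}.
$$
As $\zeta$ is sub-Gaussian, $\mathbb E\exp\{-x\zeta/M\}\le\exp\{-xm/M+Cx^2/M^2\}$. Cauchy–Schwarz gives a universal $C_1$, not depending on $M$, such that
$$
\mathbb E\exp\Big\{\frac1{2M}\Big(N_{kj}-\frac{2C_1}M\Delta_{kj}^2\Big)\Big\}\le1 .
$$

Take $M=64C_1$. By Lemma 2 there are nonnegative variables $\Xi_1,\Xi_2$ with mean at most $Cu$ such that, for all $g,h$,
$$
\frac1d\sum_jN_{kj}\le\frac1{32}\|\Delta_k\|^2+\Xi_k .
$$
Also $\mathbb E\exp(\Delta_{kj}^2/4)\le2$. Lemmas 3 and 2 give a nonnegative $\Xi_3$ with mean at most $Cu$ such that $\|\Delta_1\|^2+\|\Delta_2\|^2\le8\|\Delta\|^2+\Xi_3$ for all $g,h$. With $\Xi=\Xi_1+\Xi_2+\Xi_3$, we obtain
$$
T_{gh}-(L_g-L_h)\le\tfrac14\|\hat\theta^{(g)}-\hat\theta^{(h)}\|^2+\Xi\qquad\text{for all }g,h. \tag{12}
$$

Now choose scores $\hat R(1),\dots,\hat R(G)$ that minimize
$$
\max_{g,h}\Big\{T_{gh}-\hat R(g)+\hat R(h)-\tfrac14\|\hat\theta^{(g)}-\hat\theta^{(h)}\|^2\Big\}.
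$$
This is a linear program, and by (12) its value lies in $[0,\Xi]$. Add its constraint for $(g,h)$ to (12) for $(h,g)$. The result is
$$
(L_g-L_h)-(\hat R(g)-\hat R(h))\le\tfrac12\|\hat\theta^{(g)}-\hat\theta^{(h)}\|^2+2\Xi .
$$
Apply (1) with these scores and $x_g=\hat\theta^{(g)}$. By Lemma 1, the excess loss is at most $2\Xi$.

**Part 2.** In Section A.2, draw two independent copies of $(e_1,\dots,e_6,U,S,S')$ at each coordinate, with the same block sign. Treat both copies of $e_2,e_4$ as parameters. Give half sample $k$ the centered errors of copy $k$ and the average of the biases of the two copies. For fixed parameters the half samples are then i.i.d., and the bounds of Step 3 show that they satisfy Assumption 1.

The full-sample estimates are given by (8), with $A^\pm,D^\pm,V,W$ and $SQ_0(U)$ replaced by their averages over the two copies. Their covariances are halved, so they still do not depend on the parameters.

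Let $\mathcal F$ be generated by the resulting $Z$, by both copies of $A^\pm,D^\pm,U,S,S'$, and by the randomization. Each block has at most $8/u$ triples, $\mathbb E(A_j^+-A_j^-)^2=a^2$, and $\mathbb EW_j^2$ is halved. Steps 4 and 5 therefore apply without change. ∎

### A.5 Proofs of Corollaries 1 and 2

For every $t\in[u,1]$,
$$
\min\big\{uQ_0(t)^2,\sqrt{uI(t)}\big\}\le\sqrt{uI(t_u)}\le\max\big\{uQ_0(t)^2,\sqrt{uI(t)}\big\}. \tag{13}
$$
Indeed, the first function of $t$ is nonincreasing and the second is increasing. The second is at most the first at $t_u$, with equality if $t_u<1$.

Taking $t=u$ gives $r(u)\le2\int_0^uQ_0^2$. Since $r(u)\ge u$ and $s(u)$ is bounded, it suffices to check the orders for small $u$.

**Corollary 1.** For the upper bound, add the benchmark to the candidates. Apply Theorem 1 with $Q_0(t)=Q_1(t)=\max\{1,c_0+\eta\sqrt{2\log(2/t)}\}$.

For the lower bound, take $Q_0(t)=\sqrt{\log(e/t)}$ and $Q_1=1$. Then (13) with $t=\sqrt u$ gives $r(u)\ge cu\log(1/u)$. The distributions in Theorem 2 have biases of size at most one, and their centered errors are sub-Gaussian with a universal parameter. Multiplying by a small constant that depends on $c_0,\eta$ puts them in the required class. Including $L_0$ in the minimum only increases the excess loss.

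For both pairs of envelopes, $I(1)\asymp1$. This gives the entry $s(u)\asymp\sqrt u$ in the table. ∎

**Corollary 2.** Put $\kappa=1/p+1/q$. Then $r_0\asymp u^{1-\kappa}$. If $\kappa>1/2$, then $uI(1)\asymp u^{2-2\kappa}$, which proves part 2.

If $\kappa<1/2$, then $I(t)\asymp t^{1-2\kappa}$ for $t\ge2u$, so $s(u)\asymp\sqrt u$. At $t=2u^{1/(1+2/p-2/q)}\ge2u$, both functions in (13) have order $u^{(1-2/q)/(1+2/p-2/q)}$. The term $r_0\asymp\sqrt{uI(2u)}$ is of no larger order. ∎

### A.6 Auxiliary lemmas

The first lemma is the basic inequality of $Q$-aggregation; compare Bellec (2018, Proposition 3.2).

**Lemma 1.** For arbitrary vectors and scores, and every $h$, the solution of (1) satisfies
$$
L(x_{\hat w})-L(x_h)\le\max_g\Big\{L(x_g)-L(x_h)-\hat R(g)+\hat R(h)-\tfrac12\|x_g-x_h\|^2\Big\}.
$$

*Proof.* Put $v=\sum_g\hat w_g\|x_g-x_{\hat w}\|^2$. The objective in (1) is a linear function of $w$ plus $\|x_w\|^2/2$. First-order optimality gives
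$$
\hat R(h)\ge\sum_g\hat w_g\hat R(g)-\tfrac12v+\tfrac12\|x_{\hat w}-x_h\|^2 .
$$
We also have $L(x_{\hat w})=\sum_g\hat w_gL(x_g)-v$ and $v+\|x_{\hat w}-x_h\|^2=\sum_g\hat w_g\|x_g-x_h\|^2$. Together these bound the excess loss by the $\hat w$-average of the terms in the maximum. ∎

**Lemma 2.** For each of at most $G^2$ indices $l$, let $V_{l1},\dots,V_{ld}$ be independent. Suppose that $\mathbb Ee^{V_{lj}/M}\le e^{b/M}$ for some $M>0$ and $b\ge0$. Then
$$
\mathbb E\Big(\max_l\frac1d\sum_jV_{lj}\Big)_+\le b+3Mu .
$$
The hypothesis holds if $|V_{lj}|\le M$ and $\mathbb EV_{lj}+\mathbb EV_{lj}^2/M\le b$.

*Proof.* Call the left side $m$. Jensen's inequality gives $e^{dm/M}\le1+G^2e^{db/M}\le G^3e^{db/M}$. The last claim follows from $e^y\le1+y+y^2$ for $|y|\le1$. ∎

**Lemma 3.** Let $X,X'$ be i.i.d. with $\mathbb Ee^{X^2/4}\le2$, and let $\lambda=1/64$. Then
$$
\mathbb E\exp\Big[\lambda\big\{\tfrac12(X^2+X'^2)-(X+X')^2\big\}\Big]\le1 .
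$$

*Proof.* Put $\psi=e^{-\lambda X^2/2}$ and $v=\mathbb E\psi X^2$. Expanding $e^{-2\lambda XX'}$, the expectation equals the absolutely convergent series
$$
\sum_{n\ge0}\frac{(-2\lambda)^n}{n!}(\mathbb E\psi X^n)^2 .
$$
Since $1-e^{-y}\ge ye^{-y}$, the term $n=0$ is at most $\mathbb E\psi\le1-\lambda v/2=1-v/128$. The term $n=1$ is nonpositive. For $n\ge2$, Cauchy–Schwarz gives
$$
(\mathbb E\psi X^n)^2\le v\,\mathbb EX^{2n-2}\le2v\,4^{n-1}(n-1)! .
$$
These terms therefore sum to at most $v\sum_{n\ge2}8^{-n}/(2n)\le v/224$, and the claim follows. ∎
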